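# A Critical Radius for the Analytic Center Cutting Plane Method for Semidefinite Feasibility Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun, Toh and Zhao showed that their analytic center cutting plane method needs $O^*(m^3/\epsilon^2)$ cuts to find a point of a convex set of $m\times m$ matrices that lies between $0$ and $I$ and contains a ball of radius $\epsilon$. We ask how the worst case grows with $m$ when $\epsilon$ is fixed. The answer changes abruptly at $\epsilon_*=1/\sqrt{8e}\approx0.2144$. Let the query points lie within local distance $\eta<1$ of the analytic centers. If $e^\eta\epsilon_*<\epsilon<1/2$, the worst case is $\Theta(m)$ cuts. If $\epsilon<\epsilon_*$, every deterministic implementation, including the one with exact centers, can be forced to use $\Omega(m^2)$ cuts. If moreover $0<\eta\le1/15$, the worst case over all oracles and all admissible approximate centers is $m^{3-o(1)}$.

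**Keywords:** Analytic center, cutting plane methods, semidefinite feasibility, lower bounds.

**AMS subject classification:** 90C22, 90C25, 90C60

## 1 Introduction

### 1.1 Motivation

Let $\Gamma$ be a convex subset of the matrix interval $\Omega_0=\{Y:0\preceq Y\preceq I\}$, given by a separation oracle and containing a ball of radius $\epsilon$. The method of Sun, Toh and Zhao [9] queries an approximate minimizer of a potential formed from the earlier cuts and the barrier $-\ln\det Y-\ln\det(I-Y)$. It stops after $O^*(m^3/\epsilon^2)$ cuts, where $O^*$ suppresses lower order factors.

Two different sizes enter this bound. The barrier parameter is of order $m$, while the number of unknowns is of order $m^2$. For the cube, treated by Goffin, Luo and Ye [2], these sizes coincide. The matrix problem therefore raises a question of its own: is the number of cuts governed by the barrier parameter, by the dimension, or by their product?

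We show that the answer depends on how $\epsilon$ compares with the constant $\epsilon_*=1/\sqrt{8e}$. Let $\eta$ be the centering tolerance.

- For $e^\eta\epsilon_*<\epsilon<1/2$, the worst case is $\Theta(m)$ (Theorem 2.2).
- For $\epsilon<\epsilon_*$, every deterministic implementation needs $\Omega(m^2)$ cuts on some instance (Theorem 3.1).
- For $\epsilon<\epsilon_*$ and $0<\eta\le1/15$, the worst case is $m^{3-o(1)}$ when any approximate center within the tolerance may be used (Theorem 5.2). This is the generality in which the cuts are counted in [9].

The jump belongs to the method and not to the problem. For every $\epsilon$, other methods need only $O(m/\epsilon^2)$ cuts; see [7] for sharp oracle bounds.

Our main references are [2], [5] and [9]. The argument for Theorem 2.2 is their comparison of upper and lower bounds on the potential, carried out with the exact constant. Nesterov [5] also gave a modified method whose rate does not depend on the dimension. Extensions of [9] to multiple cuts and deep cuts appear in [10] and [1], and semidefinite cuts are treated in [8]. These papers prove upper bounds, and we know of no earlier superlinear lower bound in $m$ for the method at fixed $\epsilon$. Our lower bounds use resisting oracles in the sense of [4]. Section 4 also uses the classical Wiener–Hopf technique.

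### 1.2 Notations and Assumptions

For symmetric matrices, $\langle\cdot,\cdot\rangle$ is the trace inner product, $|\cdot|$ is the Frobenius norm, and $\|\cdot\|$ is the spectral norm. The letters $c,C$ denote positive constants. We assume the following.

**A1:** $\Gamma$ is a convex subset of $\Omega_0$.

**A2:** $\Gamma$ contains a Frobenius ball of radius $\epsilon$.

The numbers $\epsilon\in(0,1/2)$ and $\eta\in[0,1)$ are fixed as $m\to\infty$.

We use two facts about a standard self-concordant function $\phi$ with minimizer $\bar X$ [6, Theorems 4.1.6 and 4.1.7]. Let $t$ be the norm of $X-\bar X$ in the metric $\nabla^2\phi(\bar X)$. Then $\phi(X)-\phi(\bar X)\ge t-\ln(1+t)$. If $t<1$, the local norms at $X$ and $\bar X$ differ by a factor of at most $1/(1-t)$.

Section 2 describes the method and treats large radii. Section 3 proves the quadratic bound. Section 4 constructs, in Hilbert space, an infinite run that uses new dimensions very slowly. Section 5 transfers this run to matrices.

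## 2 The method and the range of linear complexity

We use the coordinates $X=\sqrt8\,(Y-I/2)$ and put
$$r=\sqrt8\,\epsilon,\qquad r_*=\sqrt8\,\epsilon_*=e^{-1/2}.$$
Up to a constant, the barrier becomes
$$F(X)=-\ln\det(I-X^2/2),\qquad \nabla F(X)=X(I-X^2/2)^{-1},\qquad \|X\|<\sqrt2 .$$
The power series of $F$ shows that $F(X)-|X|^2/2$ is convex and nonnegative.

A cut is an inequality $s_i(X)\ge0$ with $s_i$ affine. Let $\bar X_k$ minimize the potential $\phi_k=F-\sum_{i\le k}\ln s_i$.

**Definition 2.1** *A point $Q$ is an $\eta$-center of $\phi_k$ if $Q-\bar X_k$ has norm at most $\eta$ in the metric $\nabla^2\phi_k(\bar X_k)$.*

By [9, Lemma 3.4], this is condition (5.1) of that paper. Its Newton procedure maintains the condition with $\eta=1/15$ [9, Theorem 4.4].

**The method**

**Step 0.** Set $k=0$ and $Q_0=0$.

**Step 1.** Query $Q_k$, and stop if $Q_k\in\Gamma$. Otherwise obtain a cut $s_{k+1}$ that is valid on $\Gamma$ and satisfies $s_{k+1}(Q_k)=0$.

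**Step 2.** Choose an $\eta$-center $Q_{k+1}$ of $\phi_{k+1}$, increase $k$, and return to Step 1.

Let $N(m,\epsilon,\eta)$ be the largest number of cuts over all sets $\Gamma$, all oracles and all choices in Step 2.

To prove a lower bound, it suffices to exhibit cuts through successive $\eta$-centers, together with a ball of radius $r$ in the domain on which all these cuts are strictly positive. We then take this ball as $\Gamma$. The queries are automatically distinct, so the answers are consistent with a single oracle.

**Theorem 2.2** *If $e^\eta\epsilon_*<\epsilon<1/2$, then*
$$\lfloor cm\rfloor\le N(m,\epsilon,\eta)\le\frac{m\,\ln\big[1/(4\epsilon(1-\epsilon))\big]}{\ln(\epsilon/\epsilon_*)-\eta},$$
*where $c>0$ depends only on $\epsilon$.*

**Proof.** Scale the normals to unit length. Since $\nabla^2\phi_k\succeq I$, we have $|Q_k-\bar X_k|\le\eta$, and hence
$$\min\phi_{k+1}-\min\phi_k\ge\min_{t\ge0}\big[t^2/2-\ln(t+\eta)\big]\ge\tfrac12-\eta .$$
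At the center of the ball in A2, all slacks are at least $r$, and the eigenvalues of $Y$ lie in $[\epsilon,1-\epsilon]$. Therefore
$$k(\tfrac12-\eta)\le-m\ln[4\epsilon(1-\epsilon)]-k\ln r,$$
which is the upper bound.

For the lower bound, choose an integer $q$ with $r+2r/\sqrt q\le\sqrt2$. In the $i$th diagonal block of order $2q$, take a unit combination $u_i$ of $(I_q\oplus0)/\sqrt q$ and $(0\oplus I_q)/\sqrt q$ that is orthogonal to $Q_{i-1}$. The cuts $\langle u_i,X\rangle\ge0$, $i\le m/(2q)$, are strictly positive on the ball of radius $r$ about $2r\sum u_i$. This ball lies in the domain. □

**Remark.** If the barrier is multiplied by $\tau\ge1$, the same proof bounds the number of cuts by
$$\frac{\tau m\ln[1/(4\epsilon(1-\epsilon))]}{\ln(\sqrt\tau\,\epsilon/\epsilon_*)-\eta}$$
whenever the denominator is positive. The weight $\tau=\epsilon^{-2}$ thus gives $O(m\epsilon^{-2}\ln\epsilon^{-1})$ cuts for every $\epsilon$, in line with the regularized method of [5].

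## 3 Cuts that keep the center away from the solution set

**Theorem 3.1** *Let $\epsilon<\epsilon_*$. There is a constant $c=c(\epsilon)>0$ such that, for all large $m$, every deterministic implementation of Step 2 with $0\le\eta<1$ uses at least $\lfloor cm^2\rfloor$ cuts on some instance in which $\Gamma$ is a ball of radius $\epsilon$.*

The theorem follows from part (i) of the next lemma. Parts (ii) and (iii) are needed in Section 5.

**Lemma 3.2** *Let $r<r_*$. There are constants $c,C>0$ and $r_1>r$, depending only on $r$, with the following property. For large $m$, against any implementation, one can generate $\lfloor cm^2\rfloor$ cuts $s_i(X)=\alpha_i+\langle a_i,X-X^*\rangle$ through the queries such that:*

*(i) $\alpha_i\le2$, $|a_i|\ge1$, $\alpha_i/|a_i|\ge r_1$, $\|X^*\|\le1/2$ and $\|\bar X_k\|\le1/2$;*

*(ii) the slacks $S_{ik}=s_i(\bar X_k)$, $i\le k$, satisfy $S_{ik}\ge c$ and $\sum_{i\le k}(1/S_{ik}-1/\alpha_i)^2\le C$;*

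*(iii) for each $k$ there is a unit matrix $u_k$, orthogonal to $a_1,\dots,a_{k-1}$, with $\langle a_k,u_k\rangle=1$.*

**Proof.** Fix $r'$ with $\max(r,0.6)<r'<r_*$, then a large integer $n$, and then a much larger integer $q$. All normals will lie in the space
$$\mathcal E=\{(B\otimes I_q)\oplus0:\ B\text{ symmetric of order }\lfloor m/q\rfloor\},$$
whose dimension is of order $m^2$. This space is invariant under $\nabla F$ and its inverse, so it contains every $\bar X_k$. On $\mathcal E$ we have $\|X\|\le|X|/\sqrt q$. We can therefore choose $q$ so that every $X\in\mathcal E$ with $|X|\le20\sqrt n$ satisfies
$$\|X\|\le\tfrac12,\qquad F(X)-|X|^2/2\le1/n,\qquad|\nabla F(X)-X|\le1/n .$$

The first $n$ cuts are $\langle u_i,X\rangle\ge0$, where the $u_i\in\mathcal E$ are orthonormal and $u_i\perp Q_{i-1}$. Put $X^*=2\sum_{i\le n}u_i$, so that $\alpha_i=2$ for these cuts. Define
$$E_k=\phi_k(X^*)-\min\phi_k,\qquad g_k=-\nabla\phi_k(X^*).$$
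Direct calculation gives
$$\langle g_k,\bar X_k-X^*\rangle\ge|\bar X_k-X^*|^2+\sum_{i\le k}\frac{(S_{ik}-\alpha_i)^2}{S_{ik}\alpha_i}.\tag{3.1}$$
In particular, $|\bar X_k-X^*|\le|g_k|$.

We have $E_n=(\frac32-\ln2)n+O(1)$, and $|g_k|\le3\sqrt n$ for $k\le n$. For $k\ge n$ we shall maintain
$$n/2\le E_k\le n,\qquad|g_k|\le7\sqrt n.\tag{3.2}$$

Given $Q_k$, put $h=\langle g_k,Q_k-X^*\rangle$. Convexity gives $h\ge E_k-|g_k|\ge n/4$. Choose a unit $u\in\mathcal E$ orthogonal to $X^*,g_k,Q_k,\bar X_k$ and all earlier normals. This is possible while $k+4<\dim\mathcal E$. Set
$$a_{k+1}=u-\frac{\alpha}{h}\,g_k,\qquad\alpha=\alpha_{k+1}=\begin{cases}r'&\text{if }E_k\le3n/4,\\2&\text{otherwise.}\end{cases}$$
Then $s_{k+1}(Q_k)=0$, $|a_{k+1}|=1+O(1/n)$ and $s_{k+1}(\bar X_k)=O(n^{-1/2})$.

We now estimate $\min\phi_{k+1}$. The test point $\bar X_k+u$ gives an upper bound, and strong convexity gives a lower bound as in Theorem 2.2. Together they yield
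$$\min\phi_{k+1}-\min\phi_k=\tfrac12+O(n^{-1/2}),\qquad\text{so}\qquad E_{k+1}-E_k=\ln(r_*/\alpha)+O(n^{-1/2}).$$
The change in $E_k$ is bounded. It is positive for $\alpha=r'$ and negative for $\alpha=2$. Hence the first part of (3.2) persists.

Next, $g_{k+1}=(1-1/h)g_k+u/\alpha$. Since $|Q_k-X^*|\le\sqrt{2E_k}+1\le2\sqrt n$, we have $h\le2\sqrt n\,|g_k|$. Therefore
$$|g_{k+1}|^2\le|g_k|^2-\frac{|g_k|}{2\sqrt n}+3 .$$
Thus $|g_k|$ cannot increase when it exceeds $6\sqrt n$, and the second part of (3.2) persists.

Parts (i) and (iii) follow for large $n$. The sum in (3.1) is at most $49n$, a constant, which gives (ii). □

## 4 Construction of a stationary run in few dimensions

Lemma 3.2 spends one dimension on every cut. To go beyond $m^2$ cuts, directions must be reused before the old cuts make them stiff. We arrange that the slack of a cut grows like the square root of its age for $L$ steps, and then falls to $r_*$. A growing slack releases the direction of the cut, while the limit $r_*$ keeps the cut away from $\Gamma$.

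In this section the barrier is replaced by $|x|^2/2$, and the cuts are $r_*+\langle a_i,x\rangle\ge0$ for $i\in\mathbb Z$. The reciprocal slack at age $t$ is $w(t)$. Formally, the centers then satisfy $x_j=\sum_{t\ge0}w(t)a_{j-t}$, and we use this equation in differenced form.

Fix $0<\mu<1/100$, let $L\to\infty$, and put $M=L^\mu$. A quantity is *negligible* if it is $O(L^{-k})$ for every $k$. Constants may depend on $\mu$.

**Theorem 4.1** *For every large integer $L$ there are an integer $T\in[L,LM^{0.1}]$, sequences $w(t)>0$ $(t\ge0)$ and $\sigma(t)$ $(t\in\mathbb Z)$, and vectors $a_j,x_j$ $(j\in\mathbb Z)$ in a real Hilbert space with the following properties. Here $w(-1)=0$, $V(t)=w(t)-w(t-1)$ and $d_l=\sum_{t\ge l}V(t)a_{l-t}$.*

*(i) $\langle a_i,x_j\rangle=\sigma(j-i)$, $|a_j|\le1+o(1)$, $|x_j|^2=|x_0|^2\le LM^{0.1}$, and $x_j-x_{j-1}=\sum_{t\ge0}V(t)a_{j-t}$.*

*(ii) $w\le C$, $w(0)=1$, $r_*+\sigma(-1)=o(1)$, and $\sum_{t\ge0}|r_*+\sigma(t)-1/w(t)|$ is negligible.*

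*(iii) $|x_j-x_{j-1}|^2+\sum_{t\ge1}w(t-1)^2(\sigma(t)-\sigma(t-1))^2\le C$.*

*(iv) $|d_l|\le M^{0.1}$ for $l\ge1$, the sum $\sum_{l>T}|d_l|$ is negligible, and $\sum_{1\le l\le\min(j,T)}\langle d_l,x_j\rangle^2\le LM^{0.1}$ for every $j$.*

*(v) In a suitable ordered orthonormal basis, each $x_j$ is supported, up to a negligible error, on a window of at most $d=\lceil M^7\rceil$ consecutive coordinates. The windows for $0\le j\le k$ together lie in $d+kM^3/L$ consecutive coordinates.*

The proof has four stages. We first choose a model slack profile. For each nearby profile we then construct a process of full rank. Next we concentrate the spectrum of this process on a thin set. Finally, a fixed point argument absorbs the resulting error.

Put $\Lambda=M^\gamma$, where $\gamma>0$ is a small absolute constant. We write $x\lesssim y$ if $|x|\le C\Lambda^{c}y$ with an absolute exponent $c$. Only finitely many such exponents occur, and we choose $\gamma$ so that every such factor $\Lambda^c$ is below $M^{0.001}$. For $|\theta|\le\pi$ write $\langle\theta\rangle=|\theta|+1/L$. Set
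$$T=\lceil\Lambda^2L\rceil,\qquad\theta_0=\frac1{\Lambda^{1/2}L},\qquad\theta_1=\frac{\Lambda M}{L}.$$
For a sequence $u$ on $t\ge0$, write $\hat u(\zeta)=\sum u(t)\zeta^t$. On the unit circle, $\zeta=e^{\mathrm i\theta}$.

### 4.1 A model slack profile

Define
$$R(t)=\Lambda^{-1/2}\int_{1/L}^{1/\Lambda}e^{-\lambda t}\lambda^{-3/2}\,d\lambda,\qquad K=1+R(0)\asymp\sqrt{L/\Lambda}.$$
Let $p=\lceil10/(\gamma\mu)\rceil$, $\lambda_1=1/(\Lambda L)$ and $\lambda_2=\lambda_1(r_*/K)^{1/p}$. Then $\lambda_2\ge\Lambda^{-1/20}\lambda_1$. Let $v$ be the function with Laplace transform $H(s)/(Ks)$, where
$$H(s)=\Big(\frac{s+\lambda_1}{s+\lambda_2}\Big)^p .$$
Thus $v(0)=1/K$ and $v(\infty)=1/r_*$. With $\bar\lambda=\lambda_1-\lambda_2$,
$$v'(t)=\frac{e^{-\lambda_2t}}K\sum_{k=1}^p\binom pk\frac{\bar\lambda^kt^{k-1}}{(k-1)!}.\tag{4.1}$$

The sum in (4.1) is $\bar\lambda$ times the Laguerre polynomial $L^{(1)}_{p-1}(-\bar\lambda t)$, whose zeros in $t$ are real and negative. Hence $\ell=v''/v'$ is nonincreasing on $t\ge0$. Also $\ell(0)\le p\bar\lambda=v'(0)/v(0)$. It follows that $v'(t)=v'(0)+\int_0^t\ell v'\ge\ell(t)v(t)$, so $v$ is log-concave.

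Consequently $D=1/v$ is convex and decreases from $K$ to $r_*$. By log-concavity and (4.1),
$$|D'|\le p\lambda_1D,\qquad|D^{(k)}|\le C_k\lambda_1^{k-1}|D'|,\qquad D(t)-r_*\le CKe^{-\lambda_2t/2}.\tag{4.2}$$

The model slack is $S_0=D-R$, and we put $w_0=1/S_0$. We have $|R'|\ge R/L$ and $|R''|\le|R'|/\Lambda$. On $[0,2L]$ we have $|R'|\asymp(\Lambda(\Lambda+t))^{-1/2}$, which dominates $|D'|$. Moreover $R(t)\le D(t)e^{-t/(2L)}$. These facts give $S_0(0)=1$ and
$$S_0\asymp\sqrt{1+t/\Lambda}\ \text{ on }[0,2L],\qquad S_0\asymp D\ \text{ on }[L,\infty),\tag{4.3}$$
$$\frac{|D'|+|R'|}{S_0}\le\frac C\Lambda,\qquad\int_0^\infty\frac{|D'|+|R'|}{S_0}\,dt=O(\ln L).\tag{4.4}$$
Beyond $T$, the differences $S_0-r_*$ and $w_0-1/r_*$ are negligible and decay exponentially.

Write $w_0=v+z$, where $z=R/(DS_0)$. Then
$$-z'\ge\frac{|R'|-2|D'|R/D}{S_0^2}\ge\frac{|R'|}{2S_0^2}.$$
So $z$ decreases, and $-z'\ge c\Lambda^{1/2}(\Lambda+t)^{-3/2}$ on $[0,L]$. We also have $z(t)\lesssim(1+t)^{-1/2}$ and $\sum_tz(t)\le CL/K$.

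**Lemma 4.2** *The function $\hat V_0=(1-\zeta)\hat w_0$ has no zero in the closed unit disc. On the unit circle, $|\hat V_0|\ge c\min(1,\sqrt{\Lambda\langle\theta\rangle})$. Furthermore, $\hat V_0=1+o(1)$ for $|\theta|\ge\Lambda^{-1/2}$, and $|\hat v|\le C/(K|\theta|)$ for $|\theta|\ge\theta_0$.*

**Proof.** Let $\zeta=e^{-s}$ with $\operatorname{Re}s>0$ and $|\operatorname{Im}s|\le\pi$. Poisson summation applied to $(v(t)-1/K)e^{-st}$ on $t\ge0$ gives
$$K\hat v=\frac1{1-\zeta}+\frac{H(s)-1}s+O(\lambda_1).$$

Suppose $|s|\le\theta_0$. Then $K\hat w_0=H(s)/s+O(L)$. Since $|H(s)|\ge1$, it follows that $|\hat V_0|\ge1/(2K)$.

Suppose $|s|\ge\theta_0$. Then $K(1-\zeta)\hat v=1+o(1)$, and so
$$\operatorname{Re}\hat V_0\ge\frac1{2K}+\sum_{t\ge1}\big(z(t-1)-z(t)\big)(1-\operatorname{Re}\zeta^t).$$
Every term is nonnegative, so there are no zeros. These estimates extend to the circle by continuity. For $1/L\le|\theta|\le1/\Lambda$, the terms with $1/2\le t|\theta|\le1$ contribute at least $c\sqrt{\Lambda|\theta|}$. For $|\theta|\ge1/\Lambda$, the terms with $t\le4\Lambda$ contribute at least $c$.

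Finally, (4.2) and (4.4) give $|w_0'(0)|+\int|w_0''|=O(\Lambda^{-1}\ln L)$. Summation by parts then gives $\hat V_0=1+O(\ln L/(\Lambda|\theta|))$. □

### 4.2 A process of full rank

Put $\rho=M^{-0.1}$ and $A=M^{0.01}$. Let $\mathcal W$ be the set of pairs $(\delta,b)$, where $b\in\mathbb R$ and $\delta$ is a real sequence supported on $\{0,\dots,L\}$, such that
$$|\delta(t)|\le\rho\,w_0(t),\qquad|b|\le\rho\sqrt L,$$
$$\sum_{t\ge\tau}|\delta(t+n)-\delta(t)|\le A\sqrt n\,\big(M^{-1/2}+(n/\tau)^{1/4}\big)\qquad(1\le n\le\tau\le L).\tag{4.5}$$
This set is finite-dimensional, nonempty, compact and convex. All estimates below are uniform on $\mathcal W$.

Put $w=w_0+\delta$, $\hat V=(1-\zeta)\hat w$ and $P=1/\hat w$. Write $\delta_\tau(\theta)=\sum_{t\ge\tau}\delta(t)e^{\mathrm it\theta}$.

**Lemma 4.3** *The function $P=\sum_{u\ge0}P_u\zeta^u$ is analytic on the closed unit disc. On the unit circle,*
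$$\hat V=(1+o(1))\hat V_0,\qquad P\lesssim|\theta|^{1/2},\qquad\delta_\tau(\theta)\lesssim A\langle\theta\rangle^{-1/2}\quad(\tau\ge0).$$
*On an interval of length $O(\omega/M)$ on which $|\theta|\asymp\omega\ge\theta_1$, the oscillation of $P$ is $\lesssim M^{-0.115}\omega^{1/2}$.*

**Proof.** For $|\theta|\le1/L$, the bound $\sum|\delta(t)|\lesssim\rho\sqrt L$ suffices for the estimates on $\delta$. Otherwise put $n=\lceil1/|\theta|\rceil$, so that $|1-e^{-\mathrm in\theta}|\ge0.9$. For $\tau\ge n$,
$$(1-e^{-\mathrm in\theta})\,\delta_\tau(\theta)=\sum_{t\ge\tau}(\delta(t)-\delta(t+n))e^{\mathrm it\theta}-\sum_{\tau\le t<\tau+n}\delta(t)e^{\mathrm i(t-n)\theta}.$$
Hence
$$\delta_\tau(\theta)\lesssim A|\theta|^{-1/2}\big(M^{-1/2}+(\tau|\theta|)^{-1/4}\big).\tag{4.6}$$
Together with $\sum_{t<\tau}|\delta(t)|\lesssim\rho\sqrt\tau$, this bounds $\delta_\tau$ for all $\tau$.

Splitting the sum at $\tau\asymp M^{0.1}/|\theta|$ gives $\hat\delta\lesssim M^{-0.015}\langle\theta\rangle^{-1/2}$. By Lemma 4.2, $(1-\zeta)\hat\delta=o(|\hat V_0|)$ on the circle. Rouché's theorem shows that $\hat V$ has no zero in the disc, and the bound on $P=(1-\zeta)/\hat V$ follows.

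For the last assertion, split $\hat\delta+\hat z$ at $\tau\asymp M^{1/2}/\omega$. There are four contributions to the oscillation of $\hat w$.

- The terms with $t<\tau$ contribute $\lesssim\tau^{3/2}\omega/M\asymp M^{-1/4}\omega^{-1/2}$.
- The tail of $\hat\delta$ is $\lesssim M^{-0.115}\omega^{-1/2}$ by (4.6).
- The tail of $\hat z$ is $O(z(\tau)/\omega)\lesssim M^{-1/4}\omega^{-1/2}$, since $z$ is monotone.
- By Lemma 4.2, $\hat v\lesssim M^{-1/2}\omega^{-1/2}$.

Multiplying by the bound $P^2\lesssim\omega$ completes the proof. □

Fix a smooth function $\beta_1$ with $\beta_1(0)=1$ that vanishes on $[1,\infty)$, and let $\beta(t)=\beta_1(t/L)$. Define
$$\sigma_b=S_0-r_*+b\beta,\qquad G(n)=\sum_{t\ge0}w(t)\,\sigma_b(t+|n|),\qquad\hat G(\theta)=\sum_{n\in\mathbb Z}G(n)e^{\mathrm in\theta},$$
$$y(t)=\frac1{2\pi}\int\hat GPe^{\mathrm it\theta}\,d\theta=\sum_{u\ge0}P_u\,G(t+u).$$
If the centers had slacks $r_*+\sigma_b$, their Gram sequence would be $G$. The main point of the next lemma is that $G$ is positive definite.

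**Lemma 4.4** *We have $c\langle\theta\rangle^{-2}\le\hat G\lesssim\langle\theta\rangle^{-2}$ and $\frac1{2\pi}\int\hat G|P|^2=1+o(1)$. Moreover, $y(t)=\sigma_b(t)$ for $t\ge0$, and $y(0)-y(-1)=1+o(1)$.*

**Proof.** Write $G=G_D-G_R+bG_\beta$, corresponding to $\sigma_b=(D-r_*)-R+b\beta$. For each of these even sequences, put $k=G(0)-G(1)$ and
$$\mathcal K(\theta)=|1-e^{\mathrm i\theta}|^2\hat G(\theta)=2\sum_{n\ge1}G''(n)(1-\cos n\theta),$$
where $G''$ is the central second difference. Note that $\sum_{n\ge1}G''(n)=k$.

By (4.4), $k_D$ and $k_R$ are nonnegative and $O(\ln L)$, and
$$k_D-k_R=-\int_0^\infty\frac{S_0'}{S_0}\,dt+O\big((\rho+\Lambda^{-1})\ln L\big)=\ln\frac1{r_*}+o(1)=\frac12+o(1).\tag{4.7}$$
The sequence $G_\beta$ is supported on $|n|\le L$, and $G_\beta''(n)\lesssim L^{-3/2}$ for $n\ge1$. Thus $bk_\beta\lesssim\rho$ and $b\hat G_\beta\lesssim\rho\langle\theta\rangle^{-2}$.

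*The term $G_R$.* This is a nonnegative mixture of sequences $e^{-\lambda|n|}$ with $1/L\le\lambda\le1/\Lambda$. For one such sequence,
$$\frac{\mathcal K}k=(1+e^{-\lambda})\frac{|1-e^{\mathrm i\theta}|^2}{|1-e^{-\lambda+\mathrm i\theta}|^2}\le\frac4{1+e^{-\lambda}}.$$
Hence $\mathcal K_R\le2k_R+o(1)$ everywhere, and $\mathcal K_R=2k_R+o(1)$ for $|\theta|\ge\Lambda^{-1/2}$. Also $G_R(0)=O(L)$, so $\hat G_R=O(L^2)$.

*The term $G_D$.* Since $D$ is convex, $G_D''(n)\ge0$ for $n\ge1$. By (4.2) and (4.3), $G_D(0)=O(\lambda_2^{-1}\ln L)$, and the total variation of $G_D''$ on $n\ge1$ is at most $C\lambda_1^2G_D(0)$. Summation by parts gives
$$\mathcal K_D=2k_D+O(\Lambda^{-0.45}\ln L)\qquad(|\theta|\ge\theta_0).$$

Combining these estimates with (4.7), we obtain $\mathcal K\ge1-o(1)$ for $|\theta|\ge\theta_0$, and $\mathcal K=1+o(1)$ for $|\theta|\ge\Lambda^{-1/2}$.

For $0<|\theta|<\theta_0$, choose an integer $j$ with $\theta_0\le j|\theta|\le2\theta_0$. Since $1-\cos jx\le j^2(1-\cos x)$,
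$$\hat G_D(\theta)\ge\frac{\mathcal K_D(j\theta)}{j^2\theta^2}\ge\frac{\Lambda L^2}8 .$$
This dominates $\hat G_R$ and $b\hat G_\beta$, and proves the lower bound on $\hat G$. The upper bound follows from $\mathcal K=O(\ln L)$ and $\sum|G(n)|\lesssim L^2$.

Next, $\hat G|P|^2=\mathcal K/|\hat V|^2$. This equals $1+o(1)$ for $|\theta|\ge\Lambda^{-1/2}$. By Lemmas 4.2 and 4.3, the remaining frequencies contribute $O(\Lambda^{-1/2}\ln L+\Lambda^{-1}\ln^2L)$ to the integral.

The identity $P\hat w=1$ gives $y(t)=\sigma_b(t)$ for $t\ge0$. It also gives $\sum_{t\ge0}w(t)y(t+n)=G(n)$ for every $n\in\mathbb Z$. Subtracting the cases $n=0$ and $n=-1$, we get
$$w(0)\big(y(0)-y(-1)\big)=G(0)-G(1)+\sum_{t\ge1}w(t)\big(\sigma_b(t-1)-\sigma_b(t)\big).$$
As in (4.7), both $G(0)-G(1)$ and the last sum equal $\frac12+o(1)$. □

### 4.3 Thinning the spectrum

Let $\chi$ be the square of a smooth even cutoff at scale $\theta_1$, with $0\le\chi\le1$. It equals $1$ on $[-\theta_1,\theta_1]$ and vanishes outside $[-2\theta_1,2\theta_1]$.

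Partition $\{\theta_1\le|\theta|\le\pi\}$ symmetrically into $O(M\ln L)$ cells $I$ of length $\asymp\omega_I/M$, where $\omega_I=\min_I|\theta|$. At the midpoint of each cell place a bump $k_I$ of integral one and width $c\Lambda/L$, supported in $I$. We take all the $k_I$ to be translates of the square of one rescaled smooth even function. Set
$$g=\chi\hat G+\sum_Im_Ik_I,\qquad m_I=\int_I(1-\chi)\hat G\lesssim\frac1{M\omega_I},$$
$$\sigma(t)=\frac1{2\pi}\int gPe^{\mathrm it\theta}\,d\theta,\qquad\nu=\sigma-y .$$
Then $g$ is even and nonnegative. The difference $g-\hat G$ vanishes on $[-\theta_1,\theta_1]$ and has integral zero on every cell.

**Lemma 4.5** *The error $\nu$ has the following properties.*

*(a) $\nu(0)\lesssim M^{-0.115}\sqrt L$, and $\nu(t)-\nu(0)\lesssim M^{-0.115}|t|^{1/2}$ for all $t\in\mathbb Z$.*

*(b) For $1\le n\le\tau$, $\ \tau^{-1}\sum_{\tau\le t\le2\tau}|\nu(t+n)-\nu(t)|\lesssim\sqrt n\,\big(M^{-1/2}+(n/\tau)^{1/4}\big)$.*

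*(c) The sum $\sum_{t\ge L}|\nu(t)|$ is negligible.*

**Proof.** (a) A cell contributes to $\nu(t)-\nu(0)$ at most $m_I$ times the oscillation of $P(e^{\mathrm it\theta}-1)$ on that cell. By Lemma 4.3, the $O(M)$ cells with $\omega_I\asymp\omega$ together contribute
$$\lesssim\omega^{-1/2}\big[M^{-0.115}\min(1,|t|\omega)+\min(1,|t|\omega/M)\big]\le2M^{-0.115}|t|^{1/2}.$$
There are $O(\ln L)$ dyadic ranges of $\omega$. The same argument gives $\nu(0)\lesssim M^{-0.115}\theta_1^{-1/2}$.

(b) The numbers $\nu(t+n)-\nu(t)$ are the Fourier coefficients of $\psi=(g-\hat G)P(e^{\mathrm in\theta}-1)$. We have
$$\int_I|\psi|\lesssim M^{-1}\omega_I^{-1/2}\min(1,n\omega_I)\le\sqrt n/M,$$
and therefore $\int|\psi|\lesssim\sqrt n$.

Let $J$ be an arc of length $1/\tau$. The cells inside $J$ contribute $\lesssim n\int_J|\theta|^{-1/2}d\theta\lesssim n\tau^{-1/2}$ to $\int_J|\psi|$, and at most two other cells meet $J$. The Fejér kernel of order $4\tau$ is bounded by $C\tau/(1+\tau^2\theta^2)$, so
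$$\sum_{|t|\le2\tau}|\nu(t+n)-\nu(t)|^2\le C\tau\int|\psi|\cdot\sup_J\int_J|\psi|\lesssim\tau n\big(M^{-1}+\sqrt{n/\tau}\big).$$
The Cauchy–Schwarz inequality gives (b).

(c) Let a check denote Fourier coefficients. Then $\nu(t)=\sum_uP_u(\check g-G)(t+u)$, where $P_u\lesssim1$ and
$$\check g-G=\sum_Im_I\check k_I-(G-\check\chi*G).$$
The sequences $\check k_I$ and $\check\chi$ decay faster than any power on the scale $L/\Lambda$. The sequence $\check\chi$ has sum one, and all its higher moments vanish.

For real $n\ge L/2$, the formula defining $G(n)$ gives a smooth function whose $k$th derivative is at most $C_kL^{C-k}$. This function decays exponentially beyond $T$. Taylor's formula now shows that $|(\check g-G)(n)|\le C_kn^{-k}$ for all $n\ge L$ and all $k$. This proves (c). □

### 4.4 Proof of Theorem 4.1

Put $E(t)=\nu(t)-\nu(0)\beta(t)$, and map $(\delta,b)\in\mathcal W$ to $(\delta',b')$, where
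$$\delta'(t)=\frac1{S_0(t)+E(t)}-\frac1{S_0(t)}\quad(0\le t\le L),\qquad b'=-\nu(0).$$
By Lemma 4.5(a) and (4.3), $E\lesssim M^{-0.115}S_0$ on $[0,2L]$. So the map is well defined and continuous, and $(\delta',b')$ satisfies the two pointwise bounds defining $\mathcal W$.

For $n\le t\le L$ we have
$$\delta'(t+n)-\delta'(t)\lesssim\frac{|\nu(t+n)-\nu(t)|}t+\frac n{t^{3/2}} .$$
Here the truncation at $L$ causes only a negligible error, by Lemma 4.5(c). Summing Lemma 4.5(b) over dyadic ranges gives (4.5) for $\delta'$, with a factor $C\Lambda^c<A$ in place of $A$.

Thus the map sends $\mathcal W$ into itself, and by Brouwer's theorem it has a fixed point. We work at this point from now on.

*Property (ii).* For $0\le t\le L$ we have $r_*+\sigma=S_0+b\beta+\nu=1/w$. For $t>L$ the discrepancy is $\nu(t)$, which is covered by Lemma 4.5(c). Also $w(0)=1$, since $E(0)=0$. Lemmas 4.4 and 4.5(a) give $\sigma(0)-\sigma(-1)=1+o(1)$, and hence $r_*+\sigma(-1)=o(1)$.

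*Property (i).* Write $g=\sum g_\iota$, where the summands are $\chi\hat G$ and the functions $m_Ik_I$. Enclose the support of each $g_\iota$ in an interval $J_\iota$ of length $2\pi\theta_1$. Regard $\bigoplus_\iota L^2(J_\iota,d\theta/2\pi)$ as a real Hilbert space, and define
$$x_j=\big(\sqrt{g_\iota}\,e^{\mathrm ij\theta}\big)_\iota,\qquad a_j=P(e^{-\mathrm i\theta})\,x_j .$$
The two identities in (i) follow from the definition of $\sigma$ and from $\hat VP=1-\zeta$. We have $|x_j|^2=G(0)\lesssim L$. By Lemma 4.3, replacing $\hat G$ by $g$ changes $\int\hat G|P|^2$ by $\lesssim M^{-0.115}$. So $|a_j|=1+o(1)$ by Lemma 4.4.

*Property (iii).* By (i) and (ii),
$$|x_j-x_{j-1}|^2=\sum_{t\ge0}V(t)(\sigma(t)-\sigma(t-1))=1+o(1)-\sum_{t\ge1}w(t)w(t-1)(\sigma(t)-\sigma(t-1))^2 .$$
Since $w(t)\asymp w(t-1)$, this gives (iii).

*Property (iv).* By (4.4) and (4.5), $\sum|V(t)|\lesssim A$. Beyond $T$, the sequence $V$ is negligible and decays exponentially. This proves the first two assertions.

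For $1\le l\le j$ we have $\langle d_l,x_j\rangle=\sum_{t\ge l}V(t)\sigma(t+j-l)$. We split $V$ according to $w=w_0+\delta$, and note that $|\sigma|\le CS_0$ on $t\ge0$.

In the part due to $w_0$, the terms with $t\le L$ sum to $\lesssim\sqrt L\sum_{t\ge l}t^{-3/2}\lesssim\sqrt{L/l}$. The terms with $t>L$ sum to $O(\ln L)$, by (4.4) and because $S_0(t')\le CS_0(t)$ for $t'\ge t\ge L$.

After summation by parts, the part due to $\delta$ equals
$$-\delta(l-1)\sigma(j)+\frac1{2\pi}\int gP\,e^{\mathrm i(j-l)\theta}(1-e^{\mathrm i\theta})\,\delta_l(\theta)\,d\theta .$$
By Lemma 4.3 this is $\lesssim\sqrt{L/l}+A\int g|\theta|\lesssim\sqrt{L/l}+A$. Summing the squares over $l\le T$ gives $\lesssim LA^2$, which is below $LM^{0.1}$.

*Property (v).* On $[-2\theta_1,2\theta_1]$ we have $\hat G\ge c\theta_1^{-2}$ and $|\hat G^{(k)}|\le C_k\Lambda^cT^kL^2$. Hence the $k$th derivative of every $\sqrt{g_\iota}$ is at most $C_kL^C(LM^3)^k$.

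Use the Fourier basis $e^{\mathrm in\theta/\theta_1}$, $n\in\mathbb Z$, on each $J_\iota$. Integration by parts shows that the coefficients of $x_j$ with $|j-n/\theta_1|>LM^4$ have negligible total norm. Order the real coordinates first by $n$. Each $n$ accounts for $O(M\ln L)$ coordinates, a window contains $O(\Lambda M^5)$ values of $n$, and the window advances by one value of $n$ every $1/\theta_1$ steps. This gives (v). □

## 5 Matrix realization and complexity

Two obstacles remain. The barrier $F$ is not quadratic, and the run of Theorem 4.1 has an infinite past. The next lemma removes the first obstacle. The cuts of Section 3 will stand in for the missing past.

**Lemma 5.1** *Let $q$ be a power of two with $(d+1)q\le m_1$. There is a linear isometry from $\mathbb R^{dq^2}$ into the symmetric matrices of order $m_1$ with the following property. The image $X$ of any vector supported on $d$ consecutive coordinates satisfies $X^3=|X|^2X/(2q)$. In particular, if $|X|^2<4q$, then*
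$$\|X\|=\frac{|X|}{\sqrt{2q}},\qquad\nabla F(X)=\frac X{1-|X|^2/(4q)} .$$

**Proof.** Tensor products of the four matrices
$$I_2,\qquad\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad\begin{pmatrix}0&1\\-1&0\end{pmatrix}$$
give $q^2$ orthogonal matrices $U_0,\dots,U_{q^2-1}$ of order $q$ that are pairwise orthogonal in the trace inner product.

For $0\le t<dq^2$, let $B_t$ be the $dq\times q$ matrix with $U_{\lfloor t/d\rfloor}$ in block row $t\bmod d$ and zeros elsewhere. Send the $t$th basis vector to
$$\frac1{\sqrt{2q}}\begin{pmatrix}0&B_t\\B_t^T&0\end{pmatrix},$$
padded with zeros. These matrices are orthonormal. Any $d$ consecutive indices occupy distinct block rows. The off-diagonal block $B$ of $X$ therefore satisfies $B^TB=|X|^2I/(2q)$, and the claims follow. □

**Theorem 5.2** *Let $\epsilon<\epsilon_*$ and $0<\eta<1$. Then $N(m,\epsilon,\eta)\ge m^{3-o(1)}$, and the bound is attained with $\Gamma$ a ball. If $\eta\le1/15$, then $N(m,\epsilon,\eta)=m^{3-o(1)}$.*

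**Proof.** For $\eta\le1/15$, the bound $O^*(m^3/\epsilon^2)$ is proved in [9, Section 5], where the queries enter only through the condition of Definition 2.1. It remains to prove the lower bound.

Fix $\mu\in(0,1/100)$ and apply Theorem 4.1 with $L=\lfloor m^{1-10\mu}\rfloor$. We use block diagonal matrices $X\oplus Z$, with $X$ of order $m_1=\lfloor m/2\rfloor$. All normals will be block diagonal. By symmetry and uniqueness, so are all analytic centers.

**(a) The main cuts.** Let $q$ be the largest power of two with $(d+1)q\le m_1$, and put $k=Lq^2$. Then $k\ge cm^{3-24\mu}$ and $|x_0|^2=o(q)$. By Theorem 4.1(v), the windows of $x_0,\dots,x_k$ lie in $dq^2$ consecutive coordinates. Let $\mathcal I$ be the projection onto these coordinates, followed by the isometry of Lemma 5.1.

With $\kappa=1+|x_0|^2/(4q)=1+o(1)$, put
$$A_i=\kappa^{1/2}\mathcal Ia_i,\qquad X_j=\kappa^{-1/2}\mathcal Ix_j,\qquad\Delta_l=\begin{cases}\kappa^{1/2}\mathcal Ix_0/T,&-T<l\le0,\\\kappa^{1/2}\mathcal Id_l,&1\le l\le T.\end{cases}$$
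Lemma 5.1 gives $\|X_j\|=o(1)$. Up to negligible errors, it also gives $\nabla F(X_j)=\kappa X_j$, and we have $\langle A_i,X_j\rangle=\sigma(j-i)$ with the same accuracy.

The $i$th *main cut* is $r_*+\langle A_i,X\rangle\ge0$. Define
$$\Phi_j(X)=F(X)-\sum_{i=1}^j\ln(r_*+\langle A_i,X\rangle),\qquad f_j=\sum_{l\le\min(j,T)}\Delta_l .$$
Theorem 4.1(i) implies $x_j-\sum_{i=1}^jw(j-i)a_i=x_0+\sum_{l=1}^jd_l$. By parts (ii) and (iv) of that theorem, $\nabla\Phi_j(X_j)-f_j$ is therefore negligible for $0\le j\le k$.

Let $X(j,f)$ minimize $\Phi_j-\langle f,\cdot\rangle$. Strong convexity gives
$$|X(j,f)-X_j|\le|f-f_j|+o(1).\tag{5.1}$$

**(b) The auxiliary cuts.** We supply the forces $f_j$ by slightly tilting the cuts of Lemma 3.2. Apply that lemma in the second block with exact centers. Denote its cuts by $\alpha_h+\langle\tilde a_h,Z-Z^*\rangle$ and its centers by $\bar Z_h$.

Put $n=\lceil LM\rceil$. Divide the first $2Tn=o(m^2)$ of these cuts, in order, into batches of size $n$, indexed by $-T<l\le T$. For $h$ in batch $l$, the *auxiliary cut* is
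$$\alpha_h+\langle\tilde a_h,Z-Z^*\rangle+\langle b_h,X\rangle\ge0,\qquad b_h=\alpha_h\Delta_l/n .$$
The oracle first returns the batches with $l\le0$. Then, for $j=1,\dots,k$, it returns main cut $j$, followed by batch $j$ if $j\le T$.

Let $\Gamma$ be the ball of radius $r$ about $0\oplus Z^*$. It lies in the domain of $F$. We have $|A_i|\le1+o(1)$, $r<r_*$ and $|b_h|=o(1)$. Together with Lemma 3.2(i), this shows that every cut is strictly positive on $\Gamma$ for large $m$.

**(c) Points close to the centers.** Consider any stage of the run. Suppose that $j$ main cuts have been added. Let $\bar Z$ be the center in Lemma 3.2 that corresponds to the auxiliary cuts added so far, and let $S_h$ be the slacks of the untilted cuts at $\bar Z$. Summing over the auxiliary cuts added so far, put
$$f=\sum b_h/\alpha_h,\qquad f'=\sum b_h/S_h,\qquad X=X(j,f').$$

Let $\mathcal B$ map a matrix to its inner products with all the $b_h$ in batches $l\le j$. By Theorem 4.1(iv), its operator norm satisfies
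$$\|\mathcal B\|^2\le\frac4n\sum_l|\Delta_l|^2\le CM^{-0.7}.$$
Lemma 3.2(ii) then gives $|f'-f|=o(1)$.

We claim that $|\mathcal BX|=o(1)$. If $j=0$, then $|X|\le|f'|\le2|x_0|+1$, so
$$|\mathcal BX|^2\le\frac{C|x_0|^2|X|^2}{nT}=o(1).$$
If $j\ge1$, then $f$ lies on the segment from $f_{j-1}$ to $f_j$. Hence (5.1) gives $|X-X_j|\le2M^{0.1}$, and so $|\mathcal B(X-X_j)|=o(1)$. By Theorem 4.1(iv),
$$|\mathcal BX_j|^2\le\frac Cn\Big(\frac{|x_0|^4}T+LM^{0.1}\Big)=o(1).$$
This proves the claim.

Let $\phi$ be the current potential. Bound each auxiliary term $-\ln s$ from below by its tangent at $s=S_h$. Since $\nabla F(\bar Z)=\sum\tilde a_h/S_h$, this gives
$$\min\phi\ge\Phi_j(X)-\langle f',X\rangle+F(\bar Z)-\sum\ln S_h .$$
Put $t_h=\langle b_h,X\rangle/S_h$. Then $\sum t_h^2=o(1)$, so $X\oplus\bar Z$ is strictly feasible and
$$\phi(X\oplus\bar Z)-\min\phi\le\sum\big(t_h-\ln(1+t_h)\big)=o(1).$$
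By self-concordance, $X\oplus\bar Z$ is an $o(1)$-center, uniformly over all stages.

**(d) The queries.** We show that the next cut has slack $o(1)$ at $X\oplus\bar Z$. We also exhibit a direction of bounded local norm along which this slack changes at rate $1+o(1)$.

Suppose the next cut is auxiliary, with index $h$. Its slack is $\langle b_h,X\rangle=o(1)$. Take the direction $0\oplus u_h$ from Lemma 3.2(iii). It leaves all earlier slacks unchanged, and its local norm is bounded because $\|\bar Z\|\le1/2$.

Suppose the next cut is main cut $j+1$. Then $f=f_j$, so $X=X_j+o(1)$ by (5.1). The slack is $r_*+\sigma(-1)+o(1)=o(1)$. Take the direction $(X_{j+1}-X_j)\oplus0$, along which the rate is $\sigma(0)-\sigma(-1)+o(1)=1+o(1)$. We check the three contributions to its local norm.

- The barrier contributes $O(1)$, because $\|X\|=o(1)$ and $|X_{j+1}-X_j|=O(1)$.
- The main cuts contribute $O(1)$ by Theorem 4.1(iii), because the cut of age $t$ has slack at least $1/(2w(t))$.
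- The auxiliary cuts contribute $O(\|\mathcal B\|)$.

In both cases, a move of local length $o(1)$ reaches the hyperplane of the next cut. The point reached is an $o(1)$-center, and hence an $\eta$-center for large $m$. We take it as the query. At the first stage no move is needed, and the query is $0$ as required.

The resulting run has at least $k\ge cm^{3-24\mu}$ cuts. Since $\mu$ is arbitrarily small, the theorem follows. □

## Conclusions

For fixed $\epsilon$, the method of Sun, Toh and Zhao has a critical radius $\epsilon_*=1/\sqrt{8e}$. Above $e^\eta\epsilon_*$, its worst case is linear in $m$. Below $\epsilon_*$, it is at least quadratic for every deterministic implementation. For every fixed tolerance $0<\eta\le1/15$, the exponent $3$ of [9] cannot be lowered in that range by any analysis that uses only the centering condition.

The cubic lower bound uses particular approximate centers, although their distance from the exact centers tends to zero. For exact centers, or for one prescribed Newton procedure, we have proved only the quadratic lower bound. The range $\epsilon_*\le\epsilon\le e^\eta\epsilon_*$, which is a single point for exact centers, also remains open, as does the joint dependence on $m$ and $\epsilon$ as $\epsilon\to0$.

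## References

[1] S. K. Chua, K.-C. Toh, and G. Zhao, "An analytic center cutting plane method with deep cuts for semidefinite feasibility problems", *Journal of Optimization Theory and Applications*, 123 (2004) 291–318.

[2] J.-L. Goffin, Z.-Q. Luo, and Y. Ye, "Complexity analysis of an interior cutting plane method for convex feasibility problems", *SIAM Journal on Optimization*, 6 (1996) 638–652.

[3] J.-L. Goffin and J.-P. Vial, "Convex nondifferentiable optimization: a survey focused on the analytic center cutting plane method", *Optimization Methods and Software*, 17 (2002) 805–867.

[4] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[5] Y. Nesterov, "Complexity estimates of some cutting plane methods based on the analytic barrier", *Mathematical Programming*, 69 (1995) 149–176.

[6] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.

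[7] M. Obozov and A. Gasnikov, "Optimal oracle complexity across all dimensions with quadratic work per iteration", arXiv:2612.37288, 2026.

[8] M. R. Oskoorouchi and J.-L. Goffin, "The analytic center cutting plane method with semidefinite cuts", *SIAM Journal on Optimization*, 13 (2003) 1029–1053.

[9] J. Sun, K.-C. Toh, and G. Zhao, "An analytic center cutting plane method for semidefinite feasibility problems", *Mathematics of Operations Research*, 27 (2002) 332–346.

[10] K.-C. Toh, G. Zhao, and J. Sun, "A multiple-cut analytic center cutting plane method for semidefinite feasibility problems", *SIAM Journal on Optimization*, 12 (2002) 1126–1146.
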